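\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\dev}{dev}

\title{Reinforcement of Indivisible Ranked Objects:\\ A Sharp Structure Theorem and a Subquadratic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A principal divides a budget among $n$ entries in order to improve their average rank against $m$ rivals. Ban and Tennenholtz characterized the optimum by a chord-line rule, which equalizes the scores in several disjoint ranges. We observe that this characterization fails for indivisible entries, and we prove a sharp replacement. Some optimal solution leaves only $J$ exceptional scores inside its reinforced ranges, where the Fibonacci number $F_{J+2}$ is at most $m+1$. This bound is attained for every $J\ge1$.

When the scores and budget are polynomially bounded integers, we use this structure and fast min-plus convolution to find an exact optimum, with high probability, in time $\Ot(n+m^{2-\epsilon})$. Here $\epsilon>0$ is a very small absolute constant. The best earlier bound we know for the exact optimum is $\Ot(nm+m^2\min(n,m))$.
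\end{abstract}

\section{Introduction}

Imagine that you run three new hotels, each with one recommendation on a travel site. Your four rivals have $12$, $24$, $50$ and $50$. You can pay for $83$ more recommendations, and ties are decided in your favour. How should you divide them?

Ban and Tennenholtz~\cite{BT} posed this problem and proposed a rule for it: fix a gradient $\alpha$, and raise entries along the chords of the rivals' distribution function that are steeper than $\alpha$. For your hotels the rule raises all three to $24$, which wins six of the twelve comparisons with rivals. Raising them to $12$, $24$ and $50$ wins seven. The main theorem of~\cite{BT} excludes this better solution (Section~\ref{s:example}). Its proof moves an arbitrarily small fraction of an entry, whereas the problem allows only whole entries to move.

We determine how much of the picture survives. Call the final score of one of the principal's entries \emph{interior} if another of her entries starts at or below it and ends above it. A solution without interior scores equalizes disjoint score ranges. According to~\cite{BT}, interior scores occur only when chords happen to be collinear. We prove the following for $n$ supported entries and $m$ rivals.
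\begin{itemize}
\item For arbitrary real scores, some optimal solution has $J$ interior scores with $F_{J+2}\le m+1$. Hence $J\le1.45\log_2(m+1)$, whatever the value of $n$ and whether or not chords are collinear. The Fibonacci bound is attained for every $J\ge1$ (Theorem~\ref{t:fib}).
\item For polynomially bounded integer scores and budget, an exact optimum can be found with high probability in time $\Ot(n+m^{2-\epsilon})$ (Theorem~\ref{t:alg}). More precisely, an exponent $2-\delta$ for min-plus convolution, with $0<\delta\le1/2$, gives $\epsilon=\delta^2/1500$.
\item The decision form of min-plus convolution reduces in linear time to the case $n=3$ (Theorem~\ref{t:low}). An exact algorithm as fast as the near-linear method of~\cite{BT} would therefore solve that problem in near-linear time too.
\end{itemize}
Throughout, $\Ot$ hides polylogarithmic factors.

\subsection{Related Literature}

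Reinforcement is a multiple-choice knapsack problem with $n$ classes of up to $m+1$ items. General algorithms for that problem were given by Pawlewicz~\cite{Paw}, Zhou~\cite{Z1} and Vaughn~\cite{Vau}. The last of these yields time $\Ot(nm+m^2\min(n,m))$ here, which is cubic when $n\approx m$. In that case our algorithm takes less time than is needed to list the items.

For ordinary knapsack, Bringmann~\cite{Bri} and Jin~\cite{Jin} obtained time nearly quadratic in the largest weight. Alman and Vassilevska Williams~\cite{AV} then showed that min-plus convolution takes truly subquadratic time. Zhou~\cite{Z2} and Chen, Mao and Zhang~\cite{CMZ} carried this over to bounded knapsack and to bounded integer programs with a fixed number of equations. Our problem has a constraint for every entry, so those results do not apply directly.

Several of our tools are borrowed. Bounding the support of an integer solution by a pigeonhole exchange is the method of Eisenbrand and Shmonin~\cite{ES}; see also~\cite{ADEOW}. Our contribution to it is the family of exchanges that respects the initial scores, and the matching example. Zero-sum arguments for proximity come from~\cite{EW,PRW,Paw}, and their strengthening by arithmetic progressions from~\cite{CLMZ,Bri,Jin}. Splitting a solution evenly to keep tables short appears in~\cite{JR}. Letting a partial solution restrict its own extensions is the witness propagation of~\cite{DMZ,Jin}. Our random insertion order adapts the thinning strategy of Dwivedi et al.~\cite{DFGR}.

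Section~\ref{s:problem} sets up the problem and Section~\ref{s:method} presents the algorithms. All theorems are stated and proved in Section~\ref{s:analysis}, whose first subsection can be read without the algorithms. Section~\ref{s:disc} concludes.

\section{The Problem}\label{s:problem}

The supported entries have positive scores $r_1\le\dots\le r_n$. The rivals, called the complement in~\cite{BT}, have positive scores $c_1\le\dots\le c_m$. Put $c_0=0$. The \emph{level} of a score is the number of rivals whose scores are at most as large. Let $b_i$ be the level of $r_i$.

\begin{problem}[Reinforcement]\label{p:main}
Given a budget $B\ge0$, choose scores $R_i\ge r_i$ with $\sum_i(R_i-r_i)\le B$ so as to maximize the sum of their levels.
\end{problem}

This is the exact version of Problem~1 in~\cite{BT}, whose utility is an increasing affine function of the sum of levels.

The \emph{reinforced segments} of a solution are the components of $\bigcup_j[r_j,R_j)$. An \emph{interior score} is a value in $\{R_1,\dots,R_n\}$ that lies in a reinforced segment. Both notions depend only on the multiset of final scores, since the number of $j$ with $r_j\le t<R_j$ equals $|\{j:r_j\le t\}|-|\{j:R_j\le t\}|$.

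A \emph{plan} on a set $S\subseteq[n]$ assigns an integer level $x_i\in[b_i,m]$ to each $i\in S$. Its \emph{total} is $x(S)=\sum_{i\in S}x_i$, and we use the same notation for sums of other vectors. Its final scores are $R_i=\max(r_i,c_{x_i})$, and its cost is $\sum_{i\in S}C_i(x_i)$, where
\[ C_i(k)=\max(c_k-r_i,0). \]
Problem~\ref{p:main} asks for an affordable plan on $[n]$ of largest total.

A plan is \emph{sorted} if it is nondecreasing in $i$. If $i<j$ and $x_i>x_j$, then exchanging the two levels gives a plan, and by convexity of $\max(\cdot,0)$ the cost does not rise. So every plan can be sorted at no extra cost.

\section{Method}\label{s:method}

In this section the scores and the budget are integers bounded by a polynomial in $n+m$. The \emph{min-plus convolution} of sequences $f,g$ is the sequence $\min_i(f_i+g_{k-i})$. Fix $\delta\in(0,1/2]$ with the following property.
\begin{quote}
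$(\ast)$ Sequences of $N$ integers of magnitude $N^{O(1)}$ can be convolved in time $\Ot(N^{2-\delta})$.
\end{quote}
Such a $\delta$ exists by~\cite{AV}. Infinite entries, lexicographic pairs of costs and minimizing indices can all be encoded in such integers. Cutting a sequence of length $N'\ge N$ into blocks, we can convolve it with one of length $N$ in time $\Ot(N'N^{1-\delta})$.

\subsection{Synopsis}

We measure plans against a chord-line solution, called the anchor. We solve the problem recursively on a sample containing every $s$-th entry, for all totals near that of the anchor. We then fill the gaps between sampled entries by dynamic programming.

By the structure theorem, almost every unsampled entry either copies the level of a sampled neighbour or stays in a band known in advance. The few exceptions are moved to a small reserve, which is solved separately. Most gaps then fall into two kinds. In the first, the levels are forced by the sample. In the second, they are close to the anchor, and one convolution serves many partial solutions at once.

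\subsection{A Numerical Example}\label{s:example}

Take $r=(1,1,1)$, $c=(12,24,50,50)$ and $B=83$. The attainable levels $0,1,2,4$ cost $0,11,23,49$. A total of at least $8$ costs at least $49+23+23=95$. The only way to obtain $7$ is $1+2+4$, which costs exactly $83$. So the optimal final scores are $12,24,50$.

The only reinforced segment is $[1,50)$, and both $12$ and $24$ are interior. Item~4 of Theorem~1 in~\cite{BT} requires the chords of the rivals' distribution function from these two scores to $50$ to have equal gradients. The gradients are $3/152$ and $3/156$.

\subsection{Preliminaries}

By adding unreachable rivals, we assume that $m\ge\sqrt n$ and that $m$ exceeds a constant depending on $\delta$. The least cost of a plan with total $P$ is nondecreasing for $P\in[\sum_i b_i,nm]$. By binary search, it suffices to find a cheapest plan for a given $P$.

\paragraph{Breaking ties.} Let $Z=4nm^2$ and $Q=4n^2mZ$. Draw $\pi_0,\dots,\pi_m$ independently and uniformly from $\{1,\dots,Z\}$, and put
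\[ C'_i(k)=QC_i(k)+\pi_k,\qquad C''_i(k)=QC'_i(k)-ik. \]
A plan of least $C'$-cost for its total also has least $C$-cost. Sorting does not increase the $C'$-cost.

\paragraph{The anchor.} For real $\beta$, let $a_i^-$ and $a_i^+$ be the smallest and largest minimizers of $C'_i(k)-\beta k$ over $k\in[b_i,m]$. This is the chord-line rule for the costs $C'$. Both plans are sorted, by the exchange in Section~\ref{s:problem}, and suffix minima give them in time $O(n+m)$. They increase with $\beta$, and change only at fractions with denominator at most $m$. Bisection therefore finds $\beta$ with $a^-([n])\le P\le a^+([n])$. Following $a^-$ up to a suitable index and $a^+$ after it gives a sorted plan $a$, the \emph{anchor}, with
\[ 0\le P-a([n])\le m. \]
The \emph{deviation} of a plan $x$ is $d=x-a$. Entry $i$ \emph{deviates} if $d_i\ne0$, and $\dev(x)$ counts such entries. A \emph{table} on $S$ holds, in cell $p$, at most one plan on $S$ with $d(S)=p$.

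\paragraph{Parameters.} Let $\varphi$ be the golden ratio, and set
\begin{gather*}
\lambda=\lceil\log_\varphi(m+1)\rceil,\quad s=\lceil m^{\delta^2/1500}\rceil,\quad h=\lceil m^{\delta/300}\rceil,\quad \sigma=h^9,\quad\Lambda=h^{20},\quad L=\lceil m^{2/3}\rceil,\\
\ell=4\lambda s^2,\quad \ell'=2\lambda s(\ell+1),\quad W=8\lambda sm,\quad W_1=sm\log^4m,\quad\nu_1=m/h,\quad\nu_2=m^{0.9},\\
\kappa_0=\lceil (m/h)\log^2m\rceil,\quad\kappa_1=(m/h^3)\log^2m,\quad\kappa_2=\sigma m^{2/3}\log^2m.
\end{gather*}
Note that $s^5=\Theta(h^\delta)=O(\sqrt h)$. Every convolution below has length at least $h$, so its entries are polynomial in its length.

\paragraph{Balanced order.} To order a list of $2^q$ objects, place them at the leaves of a complete binary tree. Draw them one at a time, without replacement, by walking down from the root. At a node whose children have equally many undrawn leaves, toss a fair coin. If they have $\mu_1>\mu_2$ undrawn leaves, go to the second with probability $(1-1/q)\mu_2/(\mu_1+\mu_2)$, and otherwise to the first.

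\subsection{Completion Algorithm}

Let $S\subseteq[n]$ have at least $3s$ entries. For $i\in S$, we write $i+k$ for the entry $k$ places later in $S$, and set $b_{i+k}=m$ if there is none.

\begin{definition}[Reserve, sample and gaps]
The \emph{reserve} $S_0$ consists of every $s$-th entry of $S$, and $S_1=S\setminus S_0$. The \emph{sample} $A$ consists of every $s$-th entry of $S_1$, from a uniformly random offset, together with the first and last entries of $S_1$. A \emph{gap} $G$ consists of the entries of $S_1$ strictly between consecutive members $u<v$ of $A$, which are its \emph{ends}. Its \emph{band} is the interval of levels $I_G=[b_u,b_{v+2\ell'}]$.
\end{definition}

A \emph{stack} is a maximal set of entries of $S_1$ with the same anchor level. An entry is \emph{shallow} if it is among the first $\sigma$ or last $\sigma$ entries of its stack.

We single out the shallow entries for which a large deviation is cheapest. For shallow $i$, form the lower convex hull of the points $(k,C''_i(k))$ with $k\in[b_i,m]$ and $|k-a_i|\le L$. Let $\gamma_i^+$ be its slope on $[a_i+\Lambda,a_i+\Lambda+1]$ and $\gamma_i^-$ its slope on $[a_i-\Lambda-1,a_i-\Lambda]$, where these exist. Let $H^+$ consist of the $\kappa_0$ entries with smallest $\gamma_i^+$, and $H^-$ of the $\kappa_0$ with largest $\gamma_i^-$. If fewer have the slope defined, take all that do. Put $H=H^+\cup H^-$.

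\begin{definition}[Kinds of gaps]
A gap is \emph{special} if $|I_G|>h$, or $a_v-a_u>h$, or one of its ends is in $H$. Any other gap is \emph{outer} if both ends are shallow, and \emph{inner} otherwise.

Let $y$ be a sorted plan on $A$. An inner gap is \emph{open} for $y$ if $y_u\ne y_v$. An outer gap is \emph{open} for $y$ if $|y_u-a_u|>\Lambda$ or $|y_v-a_v|>\Lambda$. Other inner and outer gaps are \emph{closed}.
\end{definition}

\medskip\noindent\textbf{Algorithm 1 (Completion).} The input is a table of $O(\lambda m)$ sorted plans on $A$, called \emph{seeds}. Each is given by a list of its deviating entries, of length at most $(m/s)\log m$. The output is a table on $S_1$.
\begin{enumerate}
\item Discard every seed with more than $\kappa_1$ open inner gaps or more than $\kappa_2$ open outer gaps.
\item For each seed $y$ and each gap $G$ open for it, compute a \emph{menu}. For every total, the menu holds the $C''$-cheapest plan on $G$ with levels in $\{y_u,y_v\}\cup I_G$.
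\item List the special and inner gaps from left to right (list 1), and likewise the outer gaps (list 2). Append empty closed gaps to each list until its length is a power of two and at least $m$. Draw independent balanced orders for the two lists.
\item Start from the table of seeds and insert the gaps in batches. To form a batch, choose the list $j$ with the smaller inserted fraction. If it has $\mu$ gaps left, take the next $\lceil\mu/\nu_j\rceil$ in its order, stopping early after a special gap.

Extend each stored plan, whose restriction to $A$ is a seed $y$, as follows. After each extension, keep the $C''$-cheapest result in each cell $p$ with $|p|\le W_1$.
\begin{enumerate}
\item[(a)] Insert the inner gaps of the batch together. In a closed gap, give every entry the level $y_v$. For the open gaps, try all combinations of menu items.
\item[(b)] If the batch ends with a special gap $G$, insert its entries one at a time. For entry $i$, try all levels in $\{y_u,y_v\}\cup I_G$ that are at least $b_i$.
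\item[(c)] Insert a batch of outer gaps together. In closed gaps allow all levels with $|x_i-a_i|\le2\Lambda$, and in open gaps allow all menu items.
\end{enumerate}
\end{enumerate}
Section~\ref{s:time} shows how to carry out these steps without writing the plans down.

\subsection{Recursive Algorithm}

\noindent\textbf{Algorithm 2 (Recursion).} The input is a set $S$. The output is a table on $S$ with cells $|p|\le W$. The convolutions in steps 1 and 5 minimize the pair $(C'\text{-cost},\dev)$ lexicographically.
\begin{enumerate}
\item If $|S|<3s$, convolve the complete cost sequences of its entries and return the required cells.
\item Otherwise form $S_0$, $S_1$ and $A$, and recurse on $S_0$ and on $A$.
\item Sort each plan in the table on $A$ whose cell satisfies $|p|\le25\lambda m$. Keep it as a seed if it has at most $(m/s)\log m$ deviating entries both before and after sorting.
\item Run Algorithm 1 on these seeds.
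\item Convolve the resulting table with the table on $S_0$ and return the required cells.
\end{enumerate}
The answer for total $P$ is read from cell $P-a([n])$ of the table on $[n]$.

\section{Analysis and Proof of Method}\label{s:analysis}

\subsection{The Structure of an Optimal Solution}

In this subsection the scores are arbitrary positive reals. The Fibonacci numbers are indexed by $F_1=F_2=1$, so that $F_{J+2}\ge\varphi^J$.

\begin{definition}[Overlaps]
An \emph{overlap} of a sorted plan $x$ on $S$ is a pair $i<j$ of consecutive entries of $S$ with $b_j\le x_i<x_j$ and $r_j\le R_i$.
\end{definition}
The last condition is automatic if $b_j<x_i$. At an overlap, either entry can take the level of the other, and it then receives the other's final score as well.

\begin{proposition}\label{p:exchange}
Let a sorted plan $x$ have $J$ overlaps, where $F_{J+2}>m+1$. Then there are sorted plans $x^+,x^-\ne x$, with the same total as $x$, such that $x^+$ is lexicographically larger than $x$. Their costs average to the cost of $x$, and the numbers of times they use any given level average to the corresponding number for $x$.
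\end{proposition}
\begin{proof}
Number the overlaps from left to right, and let $\Delta_t$ be the difference of the two levels at overlap $t$. Then $\sum_t\Delta_t\le m$. Consider the words $\xi\in\{0,1\}^J$ with
\[ \xi_1\le\xi_2\ge\xi_3\le\xi_4\ge\cdots. \]
Complementing the even positions turns them into the words with no two adjacent ones, so there are $F_{J+2}$ of them. Two of them therefore have the same value of $\sum_t\xi_t\Delta_t$. Their difference $\eta\in\{-1,0,1\}^J$ is nonzero and satisfies $\sum_t\eta_t\Delta_t=0$. Choose its sign so that its first nonzero term is $1$. At any two adjacent positions one of the patterns $01$ and $10$ is forbidden, so $\eta_t\eta_{t+1}\ge0$.

Define $x^+$ as follows. If $\eta_t=1$, the lower entry of overlap $t$ takes the old level of the upper entry. If $\eta_t=-1$, the upper entry takes the old level of the lower one. An entry could receive two instructions only if $\eta_t=-1$ and $\eta_{t+1}=1$, which is excluded. Every entry keeps its level or takes that of a neighbour, and no two neighbours trade levels. Hence $x^+$ is a sorted plan. Its total is unchanged, and its first changed entry goes up.

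Define $x^-$ from $-\eta$ in the same way. Wherever $x^+$ replaces one level and final score by another, $x^-$ makes the reverse replacement. This gives the two averages. \qed
\end{proof}

\begin{theorem}\label{t:fib}
\begin{enumerate}
\item Every instance of Problem~\ref{p:main} has an optimal solution whose number $J$ of interior scores satisfies $F_{J+2}\le m+1$.
\item For every $J\ge1$ there is an instance with $F_{J+2}=m+1$ in which every optimal solution has exactly $J$ interior scores.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Among the affordable sorted plans of largest total, consider those of least cost, and let $x$ be the lexicographically largest. Proposition~\ref{p:exchange} cannot apply to $x$. If it did, neither $x^+$ nor $x^-$ could be cheaper than $x$, so both would cost the same as $x$, and $x^+$ would have been chosen. It remains to find a separate overlap for each interior score.

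The level of $R_i$ is exactly $x_i$, as otherwise the total could be increased for free. Let $t$ be an interior score, and let $i$ be the last index with $R_i=t$. Some $j$ has $r_j\le t<R_j$, and necessarily $j>i$. Hence $r_{i+1}\le t<R_{i+1}$. It follows that $b_{i+1}\le x_i$, and that $c_{x_{i+1}}=R_{i+1}>t$, so $x_i<x_{i+1}$. Thus $(i,i+1)$ is an overlap.

2. Let $n=J+1$ and $\Gamma=(n+1)^{n+1}$. For $1\le k\le n$ put
\[ t_k=\Gamma F_{k+1}-(n+1)^k,\qquad y_k=F_{k+1}-1. \]
Place $F_{k+1}-F_k$ rivals at $t_k$ for each $k\ge2$. Then $t_k$ has level $y_k$, and $m=F_{J+2}-1$. Let $r_1=r_2=t_1$ and $r_j=t_{j-1}-1$ for $j\ge3$, and let $B=\sum_j(t_j-r_j)$. The solution $R_j=t_j$ has total $P=\sum_jy_j$, and its interior scores are $t_1,\dots,t_J$. We show that it is the only sorted solution with total at least $P$.

Take any such solution, and let $k(j)$ be the largest $k$ with $t_k-1\le R_j$. Then $k(j)\ge\max(j-1,1)$, and the level of $R_j$ is at most $y_{k(j)}$. The budget gives
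\[ \Gamma\Big(\sum_jy_{k(j)}-P\Big)\le n+n(n+1)^n<\Gamma. \]
So $\sum_jy_{k(j)}=P$, and each $R_j$ has level exactly $y_{k(j)}$. Consequently $R_j\ge t_{k(j)}$. The budget now gives
\begin{equation}\label{e:disc}
\sum_j(n+1)^{k(j)}\ge\sum_j(n+1)^j.
\end{equation}
Suppose that $j$ is the last index with $k(j)\ne j$. If $k(j)<j$, the first $j$ terms on the left of~\eqref{e:disc} sum to at most $j(n+1)^{j-1}<(n+1)^j$, a contradiction. If $k(j)>j$, then
\[ \sum_i(y_{k(i)}-y_i)\ge(F_{j+2}-F_{j+1})-\sum_{i=2}^{j-1}(F_{i+1}-F_i)=F_j-(F_j-1)>0, \]
again a contradiction. So $R_j\ge t_j$ for all $j$, and the budget forces equality. \qed
\end{proof}

\subsection{Distance from the Chord-Line Rule}

We return to the setting of Section~\ref{s:method}.

\begin{definition}[Canonical plans]
A sorted plan $x$ on $S$ is \emph{canonical} if it minimizes the $C'$-cost among plans on $S$ with its total, and every such minimizer is a rearrangement of $x$.
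\end{definition}

\begin{proposition}\label{p:canon}
With probability at least $1-1/(2m)$, there is a canonical plan on $[n]$ with total $P$. Every canonical plan $x$ on a set $S$ has the following properties.
\begin{enumerate}
\item If a rearrangement of $x$ with the same $C'$-cost is restricted to a subset and sorted, the result is canonical.
\item It is the unique plan of least $C''$-cost for its total.
\item It has at most $\lambda$ overlaps. In particular, for each $k$, the entries with $b_i\le k<x_i$ use at most $\lambda+1$ levels.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim is the isolation argument of~\cite{KS}. Fix all weights but $\pi_k$. The least $C'$-cost is a concave piecewise linear function of $\pi_k$ with slopes in $\{0,\dots,n\}$. Except at its at most $n$ breakpoints, all minimizers use level $k$ equally often. The failure probability is thus at most $(m+1)n/Z$.

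For item 1, take any plan on the subset with the same total as the restriction and no greater $C'$-cost. Substituting it gives a minimizer on $S$. It therefore has the same cost and the same multiset of levels as the restriction.

For item 2, $Q>n^2m$ implies that a $C''$-minimizer is a $C'$-minimizer. Among the rearrangements of $x$, only the sorted one maximizes $\sum_i ix_i$.

For item 3, more than $\lambda$ overlaps would give, by Proposition~\ref{p:exchange}, a different sorted plan with the same total and no greater $C'$-cost. Finally, the entries with $b_i\le k<x_i$ are consecutive, and every change of level among them is an overlap. \qed
\end{proof}

A \emph{run} of a sorted plan is a maximal set of entries with the same pair $(a_i,x_i)$. To count runs we use a theorem of Conlon, Fox and Pham~\cite{CFP}: \emph{there is a constant $K$ such that, if $Y\subseteq[N]$ and $|Y|\ge K\sqrt N$, then the subset sums of $Y$ include $N$ consecutive multiples of some positive integer.}

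\begin{proposition}\label{p:runs}
Let $x$ be canonical on $S$.
\begin{enumerate}
\item No nonempty set $T$ of deviating entries has $d(T)=0$.
\item If $0\le d(S)\le m$, then $\dev(x)<2m$.
\item If $|d(S)|\le2W$ and $D\ge s^2$ is an integer, then $O(\lambda m/\sqrt D)$ runs have $|d_i|>D$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Resetting $T$ to the anchor would preserve the total. It would not raise the $C'$-cost, because $a_i$ minimizes $C'_i(k)-\beta k$. The result would be a rearrangement of $x$ with smaller $\sum_i(x_i-a_i)^2$. This contradicts the rearrangement inequality, as $x$ and $a$ are both sorted.

2. Add up the nonzero deviations, taking a positive one when the current sum is at most $0$ and a negative one otherwise. Once the required sign runs out, the sum moves monotonically to $d(S)$. All partial sums, including the empty one, lie in $(-m,m]$. They are distinct by item 1.

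3. By summing a geometric series, it suffices to treat the set $E$ of entries whose deviations have one fixed sign and satisfy $D<|d_i|\le2D$. We may assume $D<m$.

Suppose first that these deviations take fewer than $K\sqrt{2D}$ values. For each $i\in E$, one of the $O(m/D)$ multiples $k$ of $D$ satisfies $b_i\le k<\max(a_i,x_i)$. Fix $k$. For the positive sign, there are at most $\lambda+1$ possible values of $x_i$, by Proposition~\ref{p:canon}. For the negative sign, $a_i$ is the smallest or largest minimizer of $Qc_y+\pi_y-\beta y$ over $y>k$, so there are at most two possible values. A run is determined by $d_i$ and $\max(a_i,x_i)$, and the bound follows.

Otherwise choose a set $Y$ of $\lceil K\sqrt{2D}\rceil$ entries of $E$ with distinct deviations. In what follows we add absolute values of deviations. The subset sums of $Y$ include $gz,g(z+1),\dots,g(z+2D-1)$ for some integers $g\ge1$ and $z\ge0$. The last of these is at most $2D|Y|$, so $g\le2|Y|$ and $gz\le2m|Y|$. We claim that
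\begin{equation}\label{e:mass}
|d(E)|\le2W+20m|Y|.
\end{equation}
This suffices, since it gives $|E|=O(W/D+m/\sqrt D)=O(\lambda m/\sqrt D)$.

Assume that~\eqref{e:mass} fails. Any $g$ integers contain a nonempty subset with sum divisible by $g$. So any collection of integers, apart from fewer than $g$ of them, splits into packets of at most $g$ terms with sums divisible by $g$. The deviations of the sign opposite to $E$ add up to more than $20m|Y|$. Accumulating their packets, we reach a multiple $\Sigma$ of $g$ with $gz<\Sigma\le gz+gm$.

The packets of $E\setminus Y$ have sums at most $2Dg$ each, and at least $gm$ together. Subtract them from $\Sigma$, one at a time, until the remainder is below $g(z+2D)$. The remainder is then a multiple of $g$ that is at least $gz$, so it is a subset sum of $Y$. Thus $\Sigma$ is a subset sum for both signs, contradicting item 1. \qed
\end{proof}

\subsection{Analysis of the Completion Algorithm}

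We first show that the reserve can absorb every level that the sample fails to predict.

\begin{proposition}\label{p:reserve}
Let $x$ be canonical on $S$. There is a rearrangement $x'$ of the same $C'$-cost, not depending on the sample, with the following properties.
\begin{enumerate}
\item Its restrictions to $S_0$ and $S_1$ are canonical.
\item It differs from $x$ in at most $\ell'$ entries, and $|x'(S_0)-x(S_0)|\le2\lambda sm$.
\item Every entry $i$ of a gap $G$ with ends $u,v$ has $x'_i\in\{x'_u,x'_v\}\cup I_G$.
\end{enumerate}
\end{proposition}
\begin{proof}
Call a level \emph{rare} if $x$ uses it fewer than $2s$ times. Call entry $i$ \emph{stray} if $x_i$ is rare and $x_i>b_{i+\ell}$. For stray $i$, the entries $i,\dots,i+\ell$ exist, and every change of level among them is an overlap. As $\ell\ge2s$, one such change follows the last use of $x_i$. So the strays use at most $\lambda$ levels, and there are at most $2\lambda s$ of them.

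For stray $i$, the entries $i+1,\dots,i+\ell$ include $4\lambda s$ reserve entries and use at most $\lambda+1$ levels. At most $2(\lambda+1)$ of these reserve entries have rare levels, so at least $2\lambda s$ do not. We can therefore give each stray $i\in S_1$ its own partner among them, with a level that is not rare. Exchange the levels of each pair. Both levels exceed both initial levels, so the $C'$-cost is unchanged. Now sort $S_0$ and $S_1$ separately, and call the result $x'$. Item 1 follows from Proposition~\ref{p:canon}.

Let $U$ be the union of the intervals $\{i,\dots,i+\ell\}$ over all strays, so that $|U|\le\ell'$. Since $x$ was sorted, the exchanges and the sorting move levels only within maximal intervals of $U$. Each exchange alters the total on $S_0$ by at most $m$. This proves item 2.

It also shows that each $i\in G$ has $x'_i=x_j$ for some $j\le i+\ell'$ that is not stray. If $x_j$ is rare, then $b_u\le x'_i\le b_{j+\ell}\le b_{v+2\ell'}$. Otherwise at least $2s-2\ge s$ entries of $S_1$ have this level in $x'$. They are consecutive in $S_1$, so they include a sampled entry, and hence $u$ or $v$. \qed
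\end{proof}

\begin{proposition}\label{p:open}
Let $x$ be canonical on $S_1$, with $|d(S_1)|\le2W$ and $\dev(x)\le3m$. Its restriction to $A$ has at most $\kappa_1$ open inner gaps and at most $\kappa_2$ open outer gaps.
\end{proposition}
\begin{proof}
The ends of an inner gap lie in one stack, and each has at least $\sigma-s\ge\sigma/2$ entries of that stack on either side. If the gap is open, one end deviates. As $x$ is sorted, so do all entries of the stack on one side of that end. Hence at most $6m/\sigma$ stacks contain open inner gaps. The right ends of these gaps lie in distinct runs. A stack has at most $2h^6+1$ runs with $|d_i|\le h^6$. By Proposition~\ref{p:runs}, the number of open inner gaps is at most
\[ (6m/\sigma)(2h^6+1)+O(\lambda m/h^3)\le\kappa_1. \]

A run has at most $2\sigma$ shallow entries. By Proposition~\ref{p:runs}, the number of shallow entries with $|d_i|>\Lambda$ is $O(\lambda m/h)\le\kappa_0-2L$. The number with $|d_i|>L$ is $O(\sigma\lambda m^{2/3})$.

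We claim that fewer than $2L$ shallow entries outside $H^+$ have $\Lambda<d_i\le L$. Otherwise $|H^+|=\kappa_0$, and $H^+$ contains $2L$ entries $j$ with $|d_j|\le\Lambda$. Move each such $i$ down to the left endpoint of the hull edge that defines $\gamma_i^+$. The edge supports the hull, so the move saves at least $\gamma_i^+$ per level in $C''$-cost. Similarly, moving $j$ up to the right endpoint of its edge costs at most $\gamma_j^+$ per level. Moreover $\gamma_j^+\le\gamma_i^+$ for all such $i,j$.

All these moves have lengths in $[1,2L]$. Two sequences of $2L$ integers in $[1,2L]$ have nonempty subsequences with equal sums. Indeed, take the sequence with the smaller sum. Each of its $2L+1$ prefix sums lies between $0$ and $2L-1$ below a prefix sum of the other, and two of these differences coincide. Making only the corresponding moves gives a different plan with the same total and no greater $C''$-cost. This contradicts Proposition~\ref{p:canon} and proves the claim.

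The same argument applies to $H^-$ and $-L\le d_i<-\Lambda$. So $O(L+\sigma\lambda m^{2/3})$ shallow entries outside $H$ have $|d_i|>\Lambda$. Every open outer gap has such an entry as an end, so there are at most $\kappa_2$ of these gaps. \qed
\end{proof}

The balanced order is hard to predict, which will bound the work. It is also evenly spread, which will bound the length of the tables.

\begin{proposition}\label{p:order}
In a balanced order of $2^q$ objects, given the past, each of the $\mu$ undrawn objects is drawn next with probability at most $e/\mu$. With probability at least $1-2^{-q}$, the following holds at all times and for all $k$: if a fraction $\theta$ has been drawn, then the number drawn among the first $k$ objects of the list is within $3q^3$ of $\theta k$.
\end{proposition}
\begin{proof}
A child is chosen with probability at most $1+1/q$ times its share of the undrawn leaves. Multiplying along a path gives the first claim.

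Let $z$ be the absolute difference between the undrawn counts of the children of a node. When $z>0$, a visit increases $z$ with probability at most $(1-1/q)/2$, and otherwise decreases it. So $(1-1/q)^{-z}$ is a supermartingale until $z$ returns to $0$. An excursion from $z=1$ therefore exceeds $3q^2$ with probability at most $e^{-3q}$. There are at most $q2^q$ excursions in the tree, and $q2^qe^{-3q}\le2^{-q}$.

Suppose that no excursion exceeds $3q^2$. Let the error of a node be the absolute difference between its number of drawn leaves and $\theta$ times its number of leaves. The root has error $0$, and the error of a child is at most half that of its parent plus $3q^2/2$. All errors are thus at most $3q^2$. A prefix of the list is a disjoint union of at most $q$ subtrees. \qed
\end{proof}

We also need a consequence of summation by parts. If $T\subseteq[N]$ satisfies $\big||T\cap[k]|-\theta k\big|\le\tau$ for all $k$, then every sequence $z$ satisfies
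\begin{equation}\label{e:parts}
|z(T)-\theta z([N])|\le\tau\Big(|z_N|+\sum_{k<N}|z_{k+1}-z_k|\Big).
\end{equation}
For the deviation of a sorted plan, the right side is at most $3\tau m$.

\begin{proposition}\label{p:complete}
Let $x$ be as in Proposition~\ref{p:open}, and suppose that $x_i\in\{x_u,x_v\}\cup I_G$ for every entry $i$ of every gap $G$. If the restriction of $x$ to $A$ is a seed, then the output of Algorithm~1 contains $x$ with probability at least $1-2/m$.
\end{proposition}
\begin{proof}
The seed survives step 1 by Proposition~\ref{p:open}. Assume that both orders satisfy the conclusion of Proposition~\ref{p:order}. We first check that the restrictions of $x$ stay within the table.

Along either list, $x(G)$ and $a(G)$ lie in $[0,sm]$. They are nondecreasing, apart from the padding and the two possibly shorter gaps at the ends of $S_1$. So $d(G)$ has total variation $O(sm)$. Let $T_1,T_2$ be the total deviations of the two lists, and let $\theta_1,\theta_2$ be their inserted fractions at the end of a batch. By~\eqref{e:parts}, the total deviation of the entries present is
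\[ d(A)+\theta_1(T_1+T_2)+(\theta_2-\theta_1)T_2+O(sm\log^3m). \]
Again by~\eqref{e:parts},
\begin{equation}\label{e:sample}
|d(A)|\le2W/s+9m\le25\lambda m,
\end{equation}
and so $T_1+T_2=d(S_1)-d(A)=O(W)$. The rule for choosing a list keeps $|\theta_2-\theta_1|\le2/\nu_2$. In a closed outer gap, $x_u\le x_i\le x_v$ gives $|d_i|\le\Lambda+h\le2\Lambda$. Hence $|T_2|\le6m\Lambda+\kappa_2sm=O(\nu_2sm)$. The total deviation present is therefore $O(sm\log^3m)$. While a special gap is being inserted, it differs from its value at the end of the batch by at most $sm$. So it always lies in $[-W_1,W_1]$.

By Proposition~\ref{p:canon}, every restriction of $x$ is the unique $C''$-cheapest plan for its total. In particular, the restriction to an open gap is on the menu. In a closed inner gap, $x$ is constant and equal to $x_v$. In closed outer gaps and in special gaps, its levels are among those allowed. By induction, each extension generates the next restriction of $x$ and keeps it. \qed
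\end{proof}

\subsection{Analysis of the Recursive Algorithm}

Both recursive calls are on sets of size at most $2|S|/s$. Since $n\le m^2$, the depth and the number of calls are bounded by constants depending only on $\delta$.

\begin{proposition}\label{p:rec}
Let the recursion below $S$ have depth at most $j=O(1)$. Let $x$ be canonical on $S$, with $|d(S)|\le W$ and $\dev(x)\le3m-j\ell'$. With probability $1-O(1/\log m)$, cell $d(S)$ of the output of Algorithm~2 holds a rearrangement of $x$ with the same $C'$-cost and at most $\dev(x)+j\ell'$ deviating entries.
\end{proposition}
\begin{proof}
We use induction on $j$. Step 1 is exact. For larger $S$, take $x'$ from Proposition~\ref{p:reserve} and put $d'=x'-a$. Then $\dev(x')\le\dev(x)+\ell'$. By~\eqref{e:parts},
\[ |d'(S_0)|\le W/s+3m+2\lambda sm\le W. \]
So $|d'(S_1)|\le2W$, and $|d'(A)|\le25\lambda m\le W$ as in~\eqref{e:sample}. The induction hypothesis therefore applies to the restrictions of $x'$ to $S_0$ and to $A$.

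The expected number of deviating entries of $x'$ in $A$ is at most $3m/s+2$. By Markov's inequality, this number is at most $(m/s)\log m-j\ell'$ with probability $1-O(1/\log m)$. Step 3 then produces the restriction of $x'$ to $A$ as a seed. By Proposition~\ref{p:complete}, step 4 finds its restriction to $S_1$.

Step 5 thus has a candidate with the optimal $C'$-cost and at most $\dev(x')+(j-1)\ell'$ deviating entries. The plan it keeps is lexicographically no worse. Since $x$ is canonical, that plan is a rearrangement of $x$. \qed
\end{proof}

\subsection{Running Time}\label{s:time}

\begin{theorem}\label{t:alg}
Let $\delta\in(0,1/2]$ satisfy $(\ast)$. If the scores and budget are integers bounded by a polynomial in $n+m$, then an optimal solution of Problem~\ref{p:main} can be found with high probability in time
\[ \Ot\big(n+m^{2-\delta^2/1500}\big). \]
In particular, by~\cite{AV}, time $\Ot(n+m^{2-\epsilon})$ suffices for an absolute constant $\epsilon>0$.
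\end{theorem}
\begin{proof}
By Propositions~\ref{p:canon}, \ref{p:runs}(2) and~\ref{p:rec}, Algorithm~2 finds a cheapest plan of total $P$ with probability $1-O(1/\log m)$. We show that each call takes expected time $\Ot(|S|+m^2/s)$, excluding its recursive calls. The theorem follows by stopping each trial at ten times its expected time bound, keeping the best of $O(\log m)$ trials, and searching over $P$. Padding to $m\ge\sqrt n$ adds only $\Ot(n)$.

A cell stores its seed, its $C'$- and $C''$-costs relative to the anchor, and its number of deviating entries. It also stores pointers to the cell and the choices from which it arose.

\emph{Preparation.} The hulls defining $H$ take time $O(\sigma mL)=O(m^2/s)$. Each step of the sequence $b$ is covered by the bands of $O(1+\ell'/s)$ gaps. Hence
\begin{equation}\label{e:bands}
\sum_G(|I_G|-1)=\Ot(s^2m).
\end{equation}
Also $\sum_G(a_v-a_u)\le m$ and $|H|\le2\kappa_0$. So there are $\Ot(s^2m/h)$ special gaps, and list 1 yields $\Ot(s^2m/h)$ batches. List 2 has length $O(\sigma m)$ and yields $\Ot(\nu_2)$ batches. Counting the entries of special gaps separately, there are $\Ot(m/s)$ extensions in all.

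\emph{Work per seed.} Every open gap has a deviating end, so the open gaps can be read off the seed's list. A menu has at most $M=s^3h$ totals, since we choose how many entries take $y_u$, how many take $y_v$, and the sum of the remaining levels. Dynamic programming computes it in time $O(shM)$. All menus of one seed take time $\Ot(s^4m/h)=\Ot(m/s)$.

A closed inner gap contributes nothing relative to the anchor unless its ends deviate. In that case, prefix sums of $r_i$ and of $i$ give its contribution in time $\Ot(1)$. We add up these contributions in advance for each batch, in time $\Ot(m/s)$ per seed. There are $\Ot(m)$ seeds, so all this work is $\Ot(m^2/s)$.

\emph{Open gaps in a batch.} Condition on the gaps inserted so far. Together with the seeds, they determine the table. Fix a cell, and suppose that the next batch comes from list $j$, which has $\mu$ gaps left. Put $k=\lceil\mu/\nu_j\rceil$, and let $X$ count the gaps of the batch that are open for the cell's seed. At least $\mu/2$ gaps remain before each draw. By Proposition~\ref{p:order},
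\begin{equation}\label{e:moment}
\mathbb{E}[M^X]\le(1+2eM\kappa_j/\mu)^k=1+O(M\kappa_jk/\mu).
\end{equation}
The last step is clear for $k=1$. For $k>1$ it holds because $k/\mu\le2/\nu_j$ and $M\kappa_j\le\nu_j$. Over the batches that are not stopped early, $\sum k/\mu=O(\log m)$. A batch that is stopped early has $k>1$, so its bound~\eqref{e:moment} is $O(1)$.

\emph{Step 4(a).} A cell takes time $\Ot(M^X)$. By~\eqref{e:moment}, the expected total is
\[ \Ot\big(W_1(s^2m/h+M\kappa_1)\big)=\Ot(s^3m^2/h)=\Ot(m^2/s). \]

\emph{Step 4(b).} The levels $y_u,y_v$ are tried separately for each cell. The levels in $I_G$ are common to all cells, so one convolution handles them. One entry therefore takes time
\[ \Ot\big(W_1\max(h,|I_G|)^{1-\delta}\big)\le\Ot\big(W_1h^{-\delta}\max(h,|I_G|)\big). \]
By~\eqref{e:bands} and the count of special gaps, these maxima sum to $\Ot(s^3m)$ over all entries of special gaps. The total is $\Ot(s^4m^2h^{-\delta})=\Ot(m^2/s)$.

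\emph{Step 4(c).} A batch has $O(s\sigma m^{0.1})$ entries. Put $\omega=sh^{29}m^{0.1}$. On any subset of the batch, plans with all $|d_i|\le2\Lambda$ have $O(\omega)$ totals. The cheapest plan for each total can be found and listed in time $O(\omega^2)$ altogether.

Do this once for the whole batch, and convolve the result with the cells that have $X=0$. Since $m^{0.1\delta}=\Theta(h^{30})$, the time over all batches is
\[ \Ot\big(\nu_2(\omega^2+W_1\omega^{1-\delta})\big)=\Ot(s^2m^2/h)=\Ot(m^2/s). \]
For a cell with $X\ge1$, compute the table of its closed gaps afresh and combine it with its menus. This takes time $\Ot(\omega^2M^X)=\Ot(\omega^2(M^X-1))$. By~\eqref{e:moment}, the expected total is
\[ \Ot(W_1\omega^2M\kappa_2)=\Ot(s^6h^{68}m^{28/15}). \]
This is $\Ot(m^2/s)$, because $s^7h^{68}=O(h^{69})=O(m^{0.115})$ and $0.115<2/15$.

\emph{The remaining steps of Algorithm 2.} Steps 1 and 5 take time $\Ot(s^3m^{2-\delta})=\Ot(m^2/s)$.

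In step 3, we list the deviating entries of a stored plan by following its pointers. These pass through a constant number of calls. In each call they meet $\Ot(m/s)$ extensions and menu items, and the closed inner gaps are read off the seed. Listing thus takes time $\Ot(m/s)$ plus $\Ot(1)$ per deviating entry. We abandon the plan once it exceeds the limit in step 3.

A plan with $k$ deviating entries is sorted by deleting $k$ terms from the anchor on $A$ and inserting $k$ others. The result consists of $O(k)$ single terms and shifted stretches of the anchor. In a stretch with nonzero shift, the next deviating entry is found by a binary search for the next change of anchor level. So sorting, or detecting that the limit is exceeded, also takes time $\Ot(m/s)$. There are $\Ot(m)$ plans to process. The final answer is listed once, without a limit, in time $\Ot(n+m)$. \qed
\end{proof}

\subsection{Three Supported Entries}

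The \emph{convolution test} asks, for integer sequences $f,f',f''$ indexed by $0,\dots,N-1$, whether $f_i+f'_j<f''_{i+j}$ for some $i,j$ with $i+j<N$. Up to a change of sign, this is the decision form of min-plus convolution studied in~\cite{CMWW}.

\begin{theorem}\label{t:low}
The convolution test, with entries of absolute value at most an integer $U\ge1$, reduces in linear time to Problem~\ref{p:main} with $n=3$, $m=90N$, and integer scores and budget of size $O(NU)$.
\end{theorem}
\begin{proof}
Put $z_0=0$. For $0\le i<N$ put $z_{10N+i}=f_i$, $z_{30N+i}=f'_i$ and $z_{90N-i}=-f''_i$. Put $z_k=2U$ for every other $k\le m$. Let $c_k=1+10Uk+z_k$ for $k\ge1$, which is increasing in $k$, and let $r_1=r_2=r_3=1$. Level $k$ then costs $10Uk+z_k$.

Set $P=130N$ and $B=10UP-1$. A total above $P$ is unaffordable. Three levels with total $P$ are affordable exactly when their $z$-values have a negative sum. In that case none of the values is $2U$, so each level is within $N$ of one of $0,10N,30N,90N$. The total forces the levels to be $10N+i$, $30N+j$ and $90N-(i+j)$, with $i+j<N$. So the optimum equals $P$ exactly when the test has a positive answer. \qed
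\end{proof}

General position does not make these instances easier. With budget $B+1/2$, the answer is unchanged if every score is perturbed by less than $1/12$.

\section{Discussion}\label{s:disc}

\subsection{Conclusion}

With indivisible entries, a single gradient need not describe the optimum. The equalization of score ranges proposed in~\cite{BT} does survive, up to a logarithmic number of interior scores, and the Fibonacci numbers give the exact worst case. For polynomially bounded integer data, this structure leads to an exact randomized algorithm that is truly subquadratic.

The saving in the exponent is of theoretical interest only. With the convolution exponent $1.834$, which Zhou~\cite{Z2} attributes to Liu, Theorem~\ref{t:alg} gives time $\Ot(n+m^{1.99999})$. We have not shown that reinforcement is as fast as convolution itself, and we do not know a deterministic subquadratic algorithm.

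\subsection{The Statistical Version}

Ban and Tennenholtz also consider rivals given by a distribution function $\Phi$, where the aim is to maximize the average of $\Phi(R_i)$. Theorem~\ref{t:fib} has an approximate counterpart there. Put $c_k=\min\{t:\Phi(t)\ge k/(m+1)\}$ for $1\le k\le m$. A score $t$ of level $k$ satisfies $k/(m+1)\le\Phi(t)\le(k+1)/(m+1)$. An optimum for these $m$ rivals is therefore within $1/(m+1)$ of the best average. Consequently, for every $\Phi$ and every $\eta\in(0,1)$, some solution within $\eta$ of the optimum has at most $\log_\varphi\lceil1/\eta\rceil$ interior scores.

\end{document}
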